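\documentclass[amsmath,amssymb,aps,pre,notitlepage]{revtex4-1}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Least Entropy Production of Jump Controls with Prescribed Setpoint Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study a system that is reset by control jumps whose antecedent and posterior states have prescribed distributions. Assuming that the variables are even under time reversal and that a jump may connect any two states, we determine all the distributions that the entropy production per jump can have. One memoryless control minimizes every moment of the entropy production, even among controls with internal states and multiple channels. The least mean is an explicit one-dimensional integral. When it is finite, a control attains it if and only if it obeys detailed balance in an explicit potential. This gives the exact least dissipation of a control that holds a target distribution with a jump rate bounded in each state. For a finite system moved by such a control alone, the finite-time problem reduces to a convex variational problem. We solve it explicitly when a set of probability at most one half is depleted, with an arbitrary profile, and the other states gain proportionally.
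\end{abstract}

\maketitle

\section{Introduction}

Many natural and engineered systems are kept within a desired range by sudden resets. Bartlett, Porporato and Rondoni \cite{BPR} showed that such a control enters the master equation only through its mean frequency and the probability density functions (PDFs) of the states just before and just after a jump, the setpoint PDFs. They left open the connection with optimal control in the thermodynamics of small systems. Their formulation suggests a definite question. The setpoint PDFs do not say which antecedent state is sent to which posterior state. The steady state does not depend on this pairing, but the dissipation does. What dissipation is compatible with given setpoint PDFs, and which control makes it least?

For diffusions, least dissipation is a problem of optimal transport \cite{Aurell}. For jumps a kinetic constraint is needed, because arbitrarily fast jumps can act reversibly \cite{MMP,Dechant}; the known lower bound on the cost of maintaining a nonequilibrium state is reached in that limit \cite{HZE}. When the mean number of jumps is fixed, the minimum is known \cite{Dechant,VuSaito}, but this constraint lets a rare state be left at a very large rate. When the symmetric part of every rate is fixed, the optimum is given implicitly and generally violates detailed balance \cite{MMP,RS,MD}. For resetting, the entropy production has been computed for particular protocols \cite{Fuchs,Mori}. Prescribing the antecedent PDF and the frequency amounts to a different constraint, on the total jump rate out of each state. We know of no earlier solution under this constraint.

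Here we solve the problem on a general state space, for variables that are even under time reversal and jumps that may connect any two states. We give necessary and sufficient conditions on the whole distribution of the entropy production per jump, and show that one control saturates all of them. When the least mean is finite, we identify every control that attains it. The tools come from the comparison of statistical experiments \cite{Blackwell,Strassen}. Two binary experiments are known to have a least common majorant \cite{BR}, and the envelope of an experiment and its mirror image is used in differential privacy \cite{DRS}. Integral representations of divergences \cite{LV} and data-processing bounds on dissipation \cite{KPV} are also standard, and martingale couplings have recently been applied to thermodynamic state conversion \cite{CG}. What we add is that this envelope is realized by a single jump with the prescribed setpoints, and that the forces driving that jump derive from a potential.

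We then use the solution for controls of bounded rate, in steady state and in finite time. The applications are a storage process of the type considered in Ref.~\cite{BPR}, diffusion with resetting, and the removal of rare failure states. The longer proofs are in the appendices.

\section{Theory}

\subsection{Master Equation}

The state $\chi$ takes values in a standard Borel space $E$, for instance an interval, $\mathbb{R}^d$ or a finite set. PDFs and integrals over $\chi$ refer to any common reference measure, so deterministic setpoints are included. Following Ref.~\cite{BPR}, the PDF $p$ of the state obeys
\begin{equation}
\partial_t p=\cL p+\Lambda\,(p^+-p^-).
\label{eq:master}
\end{equation}
The operator $\cL$ describes the uncontrolled dynamics, which may contain drift, diffusion and jumps. The control has mean frequency $\Lambda$, antecedent PDF $p^-$ and posterior PDF $p^+$. Its jump rate in the state $\chi$ is
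\begin{equation}
\check\lambda(\chi)=\Lambda\,p^-(\chi)/p(\chi).
\end{equation}
A solution of Eq.~(\ref{eq:master}) is thus shared by all controls with the same $\Lambda$, $p^-$ and $p^+$.

\subsection{Entropy Production of a Control}

We describe a \emph{control} by a probability distribution $\Pi$ on a measurable space $\Omega$ of jump events. Each event $\omega$ has a reverse $\tilde\omega$, and $\omega\mapsto\tilde\omega$ is a measurable involution. Each event has an antecedent state $\chi^-(\omega)$ and a posterior state $\chi^+(\omega)=\chi^-(\tilde\omega)$. This relation expresses that $\chi$ is even under time reversal. The control has setpoint PDFs $p^\pm$ if $\chi^\pm$ has PDF $p^\pm$ under $\Pi$.

A control is \emph{simple} if an event is just the pair $(\chi^-,\chi^+)$ and reversal exchanges its two entries. Such a control has no memory: it fires at rate $\check\lambda(\chi)$ and draws the new state from $\Pi(\,\cdot\,|\chi^-=\chi)$. The general definition also covers a controller with internal states, for which $\omega$ lists the internal state before and after the jump, and several redundant controls, for which $\omega$ lists the channel that fired.

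Let $\tilde\Pi$ be the distribution of $\tilde\omega$. In units of the Boltzmann constant, the entropy produced by a jump and its mean are \cite{Schnakenberg,Seifert}
\begin{equation}
\Delta s=\ln\frac{d\Pi}{d\tilde\Pi},\qquad \sigma=\langle\Delta s\rangle_\Pi ,
\label{eq:ds}
\end{equation}
with $\Delta s=+\infty$ on the part of $\Pi$ that is singular with respect to $\tilde\Pi$. The control produces entropy at the rate $\Lambda\sigma$. We treat it as a channel separate from $\cL$, whose own entropy production is not included.

\subsection{General Solution}

Write $x_+=\max(x,0)$ and $\ell=\ln(p^-/p^+)$. For real $u$, define
\begin{equation}
B^-(u)=\int\left(p^--e^up^+\right)_+d\chi,\qquad
B^+(u)=\int\left(p^+-e^up^-\right)_+d\chi,
\label{eq:B}
\end{equation}
and let $B=\max(B^-,B^+)$. The functions $B^\mp$ measure how much one setpoint PDF exceeds $e^u$ times the other. The least dissipation will be
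\begin{equation}
\cS(p^-,p^+)=\int_0^\infty\left(1+e^{-u}\right)\max\left\{B^-(u),B^+(u)\right\}du .
\label{eq:S}
\end{equation}
The potential of the optimal control records which of the two functions is larger:
\begin{equation}
\phi(\chi)=\int_0^{\ell(\chi)}\theta(u)\,du,\qquad
\theta(u)=\begin{cases}1 & B^-(u)>B^+(u),\\ 1/2 & B^-(u)=B^+(u),\\ 0 & B^-(u)<B^+(u).\end{cases}
\label{eq:phi}
\end{equation}

\begin{theorem}
\label{th:main}
Let $p^-$ and $p^+$ be any two PDFs on $E$, and consider all controls with these setpoint PDFs.

(i) A probability distribution $P$ on $(-\infty,\infty]$ is the distribution of $\Delta s$ for one of these controls if and only if it satisfies the fluctuation relation $P(-A)=\int_Ae^{-s}P(ds)$ for all Borel sets $A\subset\mathbb{R}$, and
\begin{equation}
\int\left(1-e^{u-s}\right)_+P(ds)\ \ge\ B(u)\qquad\text{for all }u\ge0 .
\label{eq:laws}
\end{equation}

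(ii) There is a simple control for which (\ref{eq:laws}) is an equality for every $u\ge0$. It minimizes all the moments $\langle\Delta s^n\rangle_\Pi$, $n=1,2,\dots$, at once. In particular
\begin{equation}
\min\sigma=\cS(p^-,p^+)\in[0,\infty].
\end{equation}

(iii) Suppose that $\cS(p^-,p^+)<\infty$. Then $\ell$ is finite almost surely under $p^\pm$, and a control has $\sigma=\cS(p^-,p^+)$ if and only if
\begin{equation}
\Delta s=\phi(\chi^-)-\phi(\chi^+)\qquad\text{almost surely.}
\label{eq:db}
\end{equation}
\end{theorem}

The proof, including the construction of the control, is in Appendix~\ref{app:main}. For a simple control, Eq.~(\ref{eq:db}) says that $e^{-\phi(\chi^-)}\Pi$ is invariant under reversal. The control rates then satisfy detailed balance with respect to $pe^{-\phi}$, as for a single heat bath acting in the energy landscape $\phi-\ln p$. Memory, redundancy and nonconservative forces therefore give no advantage.

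It is useful to compare this with the usual resetting protocol, which draws the posterior state independently of the antecedent one. Its entropy production per jump is the Jeffreys divergence $J=\int(p^--p^+)\,\ell\,d\chi$ \cite{Mori}. Direct integration gives, for $\alpha,\beta\ge0$,
\begin{equation}
\int_0^\infty\left(1+e^{-u}\right)\left(\alpha-e^u\beta\right)_+du=(\alpha-\beta)_+\ln\frac{\alpha}{\beta},
\label{eq:identity}
\end{equation}
where the right side is $0$ for $\alpha\le\beta$ and $\infty$ for $\alpha>\beta=0$. Hence
\begin{equation}
J=\int_0^\infty\left(1+e^{-u}\right)\left[B^-(u)+B^+(u)\right]du .
\label{eq:J}
\end{equation}
Independent resetting pays for the sum of $B^-$ and $B^+$, while the optimal control pays for the larger one. Thus $\cS\le J\le2\cS$. Suppose that $p^-\ne p^+$ and $J<\infty$. The functions $B^\mp$ are continuous and $B^-(0)=B^+(0)>0$, so independent resetting is never optimal. It costs exactly twice the minimum if and only if $B^-=B^+$.

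\subsection{Controls of Bounded Rate}

In a design problem one prescribes the PDF $p$ of the state, stationary or not, and leaves the setpoints free. By Eq.~(\ref{eq:master}) the control must supply the net source
\begin{equation}
q=\partial_tp-\cL p ,
\end{equation}
which we assume to be integrable, with zero integral. We limit the speed of the controller by $\check\lambda(\chi)\le\kappa(\chi)$. The functional (\ref{eq:S}) is homogeneous of degree one, and we use the same formula for unnormalized densities.

\begin{theorem}
\label{th:rate}
Let $0<M=\int\kappa p\,d\chi<\infty$. A control with $\check\lambda\le\kappa$ that supplies $q$ exists if and only if $\kappa p+q\ge0$. In that case the least rate of entropy production of such a control is
\begin{equation}
\min\Lambda\sigma=\cS(\kappa p,\ \kappa p+q).
\label{eq:power}
\end{equation}
It is attained by a simple control, which obeys detailed balance if the minimum is finite.
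\end{theorem}

\begin{proof}
For an admissible control, $\kappa p+q\ge\Lambda p^-+q=\Lambda p^+\ge0$. Add idle events at the rate $\kappa-\check\lambda$. They leave $\chi$ unchanged and are their own reverses, so they change neither $q$ nor the rate of entropy production. The enlarged control has frequency $M$ and setpoint PDFs $\kappa p/M$ and $(\kappa p+q)/M$, and Theorem~\ref{th:main} gives the lower bound. Conversely, if $\kappa p+q\ge0$, the optimal simple control for these two PDFs, run at frequency $M$, is admissible and attains the bound.
\end{proof}

Equation (\ref{eq:power}) is the exact amount that a finite control rate adds to the maintenance cost of Ref.~\cite{HZE}. For constant $\kappa$ and bounded $g=q/p$, the substitution $u=a/\kappa$ and dominated convergence give
\begin{equation}
\lim_{\kappa\to\infty}\kappa\,\cS(\kappa p,\kappa p+q)=2\int_0^\infty\max\left\{\langle(g-a)_+\rangle_p,\ \langle(-g-a)_+\rangle_p\right\}da .
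\label{eq:fast}
\end{equation}
The right side is homogeneous of degree two in $g$, but in general it is not a quadratic form. On three equally likely states it equals $1/3$ for each permutation of $g=(1,-1,0)$ and $4/3$ for $g=(2,-1,-1)$, which violates the parallelogram law. Even close to reversibility, the optimal cost is therefore not described by a friction tensor.

\subsection{Finite-Time Transformations}

We now take $E$ finite, $\cL=0$ and $\kappa$ constant, and measure time in units of $1/\kappa$. The task is to take $p_0$ to $p_T$ in a time $T$ with the least total entropy production $\Sigma=\int_0^T\Lambda\sigma\,dt$. Since $\dot p_t\ge-p_t$, the ratio $r=p_T/p_0$ cannot be smaller than $e^{-T}$.

For a number $r\in(e^{-T},1)$, there are unique $z_0>z_1>0$ with
\begin{equation}
z_1(1+z_1)=r\,z_0(1+z_0),\qquad \ln\frac{z_0}{z_1}+2(z_0-z_1)=T ,
\label{eq:z}
\end{equation}
and we set
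\begin{equation}
A_T(r)=\ln\left(1+\frac1{z_0}\right)-r\ln\left(1+\frac1{z_1}\right)+\frac{z_0-z_1}{z_0(1+z_0)} .
\label{eq:A}
\end{equation}

\begin{theorem}
\label{th:time}
Let $E$ be finite, $\cL=0$ and $\check\lambda\le1$. Suppose that $p_0>0$ and $r=p_T/p_0>e^{-T}$ in every state.

(i) The least entropy production is finite and is given by the convex problem
\begin{equation}
\Sigma_{\min}=\min\int_0^T\cS(p_t,\ p_t+\dot p_t)\,dt ,
\label{eq:action}
\end{equation}
over absolutely continuous paths of distributions from $p_0$ to $p_T$ with $p_t+\dot p_t\ge0$. It is attained by a simple control that obeys detailed balance at almost every time.

(ii) Let $D$ be the set of states with $r<1$. Then
\begin{equation}
\Sigma_{\min}\ \ge\ \sum_{\chi\in D}p_0(\chi)\,A_T\big(r(\chi)\big),
\label{eq:drain}
\end{equation}
with equality if $p_0(D)\le1/2$ and $r$ is constant outside $D$.
\end{theorem}

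Appendix~\ref{app:time} contains the proof and the optimal rates for the case of equality. As $T\to\infty$, Eq.~(\ref{eq:z}) gives $z_1\sim\sqrt r\,z_0$ and $T\sim2z_0(1-\sqrt r)$, so that $A_T(r)\sim4(1-\sqrt r)^2/T$.

\section{Application: Resetting Controls for Small Systems}

\subsection{Storage with Drift and Random Inputs}

By Eqs.~(\ref{eq:S}) and (\ref{eq:identity}), the cost is infinite when one setpoint PDF gives weight to a set on which the other vanishes. This is the case for the deterministic and the truncated setpoints used for irrigation in Ref.~\cite{BPR}. Such idealizations are harmless for a field of crops, but a controller of finite dissipation needs setpoint PDFs with the same null sets.

Consider the drift-jump model of that work on the real line, with a constant loss rate $m_0$ and additive inputs of frequency $\lambda$ and PDF $p_z(z)=\gamma e^{-\gamma z}$, $z>0$. Assume $c_0=\lambda/(\gamma m_0)<1$. Let $p^-$ and $p^+$ be normal, with means $\chi_1$ and $\chi_2=\chi_1+\Delta>\chi_1$, common variance $\varepsilon^2$, and cumulative distributions $F^-$ and $F^+$. The steady state equation is
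\begin{equation}
m_0\,p'-\lambda p+\lambda\,p_z*p+\Lambda(p^+-p^-)=0 .
\end{equation}
A Fourier transform shows that it is solved by
\begin{equation}
p=\frac{F^--F^+}{\Delta}*\Big[(1-c_0)\,\delta+c_0\,e_{\gamma(1-c_0)}\Big],\qquad
\Lambda=\frac{m_0-\lambda/\gamma}{\Delta},
\end{equation}
where $e_k$ is the exponential PDF of rate $k$.

Three natural controls share this steady state. A fixed dose, $\chi^+=\chi^-+\Delta$, is the optimal transport map for quadratic cost, but it has $\sigma=\infty$ because its jumps are never reversed. Independent resetting has $\sigma=\Delta^2/\varepsilon^2$. The reflection
\begin{equation}
\chi^+=\chi_1+\chi_2-\chi^-
\end{equation}
has $\Delta s=\ell(\chi^-)=-\ell(\chi^+)$. Here $B^-=B^+$ by symmetry, so $\phi=\ell/2$ and the reflection is optimal by Theorem~\ref{th:main}(iii). It sends the most depleted states to the highest levels, and dissipates at the rate
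\begin{equation}
\Lambda\cS=\left(m_0-\frac\lambda\gamma\right)\frac{\Delta}{2\varepsilon^2}.
\end{equation}

\subsection{Diffusion with Resetting}

Mori, Olsen and Krishnamurthy \cite{Mori} studied free diffusion, with unit diffusivity, reset at unit rate to $p^+=\frac12e^{-|\chi|}$. In the steady state $p^-=p=\frac14(1+|\chi|)e^{-|\chi|}$. With $c=e^u\ge1$, Eq.~(\ref{eq:B}) gives
\begin{equation}
2B^-=e^{1-2c},\qquad 2B^+=2-2c+c\,e^{1-2/c}\quad(c\le2),
\end{equation}
and $B^+=0$ for $c\ge2$. On $[1,2]$ the function $2(B^--B^+)$ has second derivative $4e^{1-2c}-4c^{-3}e^{1-2/c}$, which is not positive because $c-1/c\ge2\ln c$. The function vanishes at $c=1$ and is positive at $c=2$. Hence $B^->B^+$ for all $u>0$. Since $\theta(-u)=1-\theta(u)$ (Appendix~\ref{app:main}), the potential is $\phi=\ell_+$.

The optimal control is thus in detailed balance with $\min(p^-,p^+)$, whereas independent resetting is in detailed balance with $p^+$. In terms of the exponential integral $E_1$, the two costs are
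\begin{equation}
\cS=\frac1{2e}-\frac e2E_1(2)\approx0.117,\qquad J=\frac{1-eE_1(1)}2\approx0.202 .
\end{equation}
Changing only the pairing saves about $42\%$ of the dissipation of the control, with the same resetting rate, resetting PDF and steady state.

\subsection{Rare Failure States and Erasure}

In the setting of Theorem~\ref{th:time}, let a set $D$ of failure states have probability $\epsilon\le1/2$. Suppose that the probability of each of them is to be multiplied by $r\in(e^{-T},1)$, while the other states gain proportionally. The least cost is exactly $\epsilon A_T(r)$. The bound at fixed activity \cite{Dechant}, with the largest allowed mean number of jumps $T$, is $2d\artanh(d/T)$ with $d=\epsilon(1-r)$. That bound is of order $\epsilon^2$, so for rare failures it underestimates the cost of a rate-limited control by an unbounded factor.

Erasing an unbiased bit with error probability $\eta\in(e^{-T}/2,1/2)$ is the case $\epsilon=1/2$, $r=2\eta$. The least entropy production is $\frac12A_T(2\eta)$, which behaves as $2(1-\sqrt{2\eta})^2/T$ for large $T$.

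\section{Conclusions}

The setpoint PDFs of a jump control determine exactly which distributions of entropy production per jump it can have. One memoryless control is the least dissipative in every moment. When its cost is finite it obeys detailed balance, and both the cost and the potential follow from the two functions $B^-$ and $B^+$. The same functions give the cost of holding a target distribution with a controller of bounded rate.

The lower bounds remain valid when only some jumps are allowed, but they need not then be attained. The statement about moments concerns a single jump and does not cover the fluctuations accumulated along a trajectory. The finite-time problem (\ref{eq:action}) has been solved explicitly only for the targets of Theorem~\ref{th:time}(ii).

\appendix

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

We use standard facts about the convex order. For a distribution on $[-1,1]$ with zero mean, put $C(a)=\langle(X-a)_+\rangle$. The functions obtained in this way are exactly the convex functions equal to $-a$ for $a\le-1$ and to $0$ for $a\ge1$, and the distribution is $C''$. For two such distributions, $C_1\le C_2$ holds if and only if $\langle f\rangle_1\le\langle f\rangle_2$ for all continuous convex $f$. By Strassen's theorem \cite{Strassen}, this holds if and only if a Markov kernel $Q$ with $\int y\,Q(x,dy)=x$ maps the first distribution to the second.

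\subsection{Change of variables}

Let $\bar p=(p^-+p^+)/2$ and write $p^\mp=(1\pm h)\bar p$. Then $h=\tanh(\ell/2)$ takes values in $[-1,1]$ and has zero mean under $\bar p$. Put
\begin{equation}
U^\mp(a)=\langle(\pm h-a)_+\rangle_{\bar p},\qquad W=\max(U^-,U^+).
\end{equation}
For a control, let $\rho=(\Pi+\tilde\Pi)/2$ and write $\Pi=(1+\xi)\rho$ and $\tilde\Pi=(1-\xi)\rho$, so that $\xi=\tanh(\Delta s/2)$. Reversal preserves $\rho$ and changes the sign of $\xi$. The distribution $\tau$ of $\xi$ under $\rho$ is therefore symmetric. Put $W_\tau(a)=\int(\xi-a)_+\tau(d\xi)$.

Under $\Pi$ the variable $\xi$ has distribution $(1+\xi)\tau$, and the symmetry of $\tau$ gives the fluctuation relation. Conversely, let $P$ satisfy that relation, let $P'$ be its image under $s\mapsto\tanh(s/2)$, and let $\tau$ be the average of $P'$ and its mirror image. On $(-1,1)$ the mirror image is $\frac{1-\xi}{1+\xi}P'$, and $\tau(\{1\})=P'(\{1\})/2$. Hence $P'=(1+\xi)\tau$. Distributions $P$ with the fluctuation relation thus correspond one to one to symmetric distributions $\tau$ on $[-1,1]$.

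For $a=\tanh(u/2)$ we have $(1+x)-e^u(1-x)=(1+e^u)(x-a)$. Therefore
\begin{equation}
B^\mp(u)=(1+e^u)\,U^\mp(a),\qquad \int\left(1-e^{u-s}\right)_+P(ds)=(1+e^u)\,W_\tau(a).
\label{eq:dictionary}
\end{equation}
The zero means also give
\begin{equation}
U^\mp(-a)=U^\pm(a)+a,\qquad W(-a)=W(a)+a,\qquad W_\tau(-a)=W_\tau(a)+a .
\label{eq:mirror}
\end{equation}
So (\ref{eq:laws}) is equivalent to $W_\tau\ge W$ on $\mathbb{R}$, and equality for all $u\ge0$ is equivalent to $W_\tau=W$. The first relation in (\ref{eq:mirror}) also shows that $\theta(u)+\theta(-u)=1$.

\subsection{Part (i)}

\emph{Necessity.} The state $\chi^-$ has PDF $p^-$ under $\Pi$, $p^+$ under $\tilde\Pi$, and $\bar p$ under $\rho$. Hence
\begin{equation}
\langle\xi\,|\,\chi^-\rangle_\rho=h(\chi^-).
\label{eq:martingale}
\end{equation}
Jensen's inequality applied to $(\xi-a)_+$ gives $W_\tau\ge U^-$. Applied to $(-\xi-a)_+$, it gives $W_\tau\ge U^+$, because $\tau$ is symmetric.

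\emph{Sufficiency.} Let $\tau$ be symmetric with $W_\tau\ge W\ge U^-$. Strassen's theorem gives a mean-preserving kernel $Q$ that maps the distribution of $h$ under $\bar p$ to $\tau$. Since $E$ is standard Borel, we may disintegrate in the other order,
\begin{equation}
\bar p(x)\,dx\;Q(h(x),d\xi)=\tau(d\xi)\,N(\xi,dx).
\end{equation}
Take $\Omega=E\times E\times[-1,1]$, with $\chi^-=x$ and reversal $(x,y,\xi)\mapsto(y,x,-\xi)$. Define
\begin{equation}
\rho=\tau(d\xi)\,N(\xi,dx)\,N(-\xi,dy),\qquad \Pi=(1+\xi)\rho .
\label{eq:construction}
\end{equation}
The measure $\rho$ is invariant under reversal, so $\tilde\Pi=(1-\xi)\rho$ and $\Delta s$ has the distribution that corresponds to $\tau$. Because $Q$ preserves means, the PDF of $x$ under $\Pi$ is $(1+h)\bar p=p^-$. After the substitution $\xi\to-\xi$, the same calculation shows that the PDF of $y$ is $(1-h)\bar p=p^+$.

\subsection{Part (ii)}

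The function $W$ is convex, equals $-a$ for $a\le-1$ and vanishes for $a\ge1$. Hence $W=W_{\tau^*}$ for the distribution $\tau^*=W''$, which is symmetric by (\ref{eq:mirror}). Apply (\ref{eq:construction}) with $\tau=\tau^*$ and integrate out $\xi$. This gives the simple control
\begin{equation}
\Pi^*(dx,dy)=\int(1+\xi)\,N(\xi,dx)\,N(-\xi,dy)\,\tau^*(d\xi),
\end{equation}
with setpoint PDFs $p^\pm$. For this control, $\tanh(\Delta s/2)$ is the conditional mean $\langle\xi\,|\,x,y\rangle_\rho$. Its function $W_\tau$ is at most $W$ by Jensen's inequality, and at least $W$ by part (i). So (\ref{eq:laws}) is an equality for all $u\ge0$.

For any control, the symmetry of $\tau$ gives $\langle\Delta s^n\rangle_\Pi=\int f_n\,d\tau$, where $f_n=(2\artanh\xi)^n$ for even $n$ and $f_n=\xi\,(2\artanh\xi)^n$ for odd $n$. Each $f_n$ is a power series in $\xi^2$ with nonnegative coefficients, and so is an increasing limit of convex polynomials. Since $W_\tau\ge W_{\tau^*}$, the control $\Pi^*$ minimizes every moment.

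Finally, Eq.~(\ref{eq:identity}) with $\alpha=1+\xi$ and $\beta=1-\xi$, integrated over $\tau$, gives
\begin{equation}
\sigma=\int_{\xi>0}2\xi\ln\frac{1+\xi}{1-\xi}\,\tau(d\xi)=\int_0^\infty\left(1+e^{-u}\right)\left\langle\left(1-e^{u-\Delta s}\right)_+\right\rangle_\Pi du .
\label{eq:sigma}
\end{equation}
For $\Pi^*$ this is $\cS(p^-,p^+)$.

\subsection{Part (iii)}

Let $\cS<\infty$. Then $\int2h\,\ell\,\bar p\,d\chi=J\le2\cS$ is finite. Since $h\ell\ge0$ and $|h|\ge\tanh\frac12$ wherever $|\ell|\ge1$, the function $\ell$ is integrable under $\bar p$, and in particular finite almost surely. The potential is integrable too, because $|\phi|\le|\ell|$.

Suppose that a control has $\sigma=\cS$. By (\ref{eq:sigma}), (\ref{eq:laws}) and continuity in $u$, we have $W_\tau=W$. Also $|\xi|<1$ almost surely under $\rho$, because $\sigma$ is finite. We now use the fact, familiar in martingale transport \cite{BJ}, that a martingale cannot cross a level at which Jensen's inequality is an equality. Write $H=h(\chi^-)$ and
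\begin{equation}
R(a)=(\xi-a)_+-(H-a)_+-\mathbf{1}_{H>a}\,(\xi-H).
\end{equation}
This variable equals $(a-\xi)_+$ if $H>a$ and $(\xi-a)_+$ otherwise. It is nonnegative, and it is positive when $a$ lies strictly between $H$ and $\xi$. By (\ref{eq:martingale}), $\langle R(a)\rangle_\rho=W(a)-U^-(a)$, which vanishes whenever $a=\tanh(u/2)$ and $\theta(u)>0$. Tonelli's theorem gives
\begin{equation}
\left\langle\int_{-\infty}^\infty\theta(u)\,R\big(\tanh(u/2)\big)\,du\right\rangle_\rho=0 .
\end{equation}
Thus, almost surely, $\theta$ vanishes almost everywhere between $\ell(\chi^-)$ and $\Delta s$. This gives the first of the identities
\begin{equation}
\phi(\chi^-)=\int_0^{\Delta s}\theta(u)\,du,\qquad \phi(\chi^+)=\int_0^{-\Delta s}\theta(u)\,du .
\end{equation}
The second follows from the first by reversal, which preserves $\rho$. Subtracting them and using $\theta(u)+\theta(-u)=1$ yields Eq.~(\ref{eq:db}).

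Conversely, every control that satisfies (\ref{eq:db}) has $\sigma=\int\phi\,(p^--p^+)\,d\chi$. We have just shown that $\Pi^*$ is one of them, so this common value is $\cS$. \qed

\section{Proof of Theorem \ref{th:time}}
\label{app:time}

\subsection{Part (i)}

Theorem~\ref{th:rate}, applied at almost every time with $\kappa=1$ and $q=\dot p_t$, bounds $\Sigma$ from below by the integral in (\ref{eq:action}). This integral is finite for the path on which $p_t+\dot p_t$ is the constant positive distribution $(p_T-e^{-T}p_0)/(1-e^{-T})$.

For each $u$, $B(u)$ is continuous and convex in the pair $(p^-,p^+)$. The integral in (\ref{eq:action}) is therefore a convex functional of the path. By Fatou's lemma it is lower semicontinuous under almost everywhere convergence of $(p_t,\dot p_t)$. Admissible paths form a convex set and satisfy $\sum_\chi|\dot p_t(\chi)|\le2$. A minimizing sequence thus has a subsequence that converges weakly in $H^1(0,T)$. By Mazur's lemma, convex combinations of its tails converge strongly, and along a further subsequence almost everywhere. The limit is an admissible path and a minimizer. It satisfies $p_t\ge e^{-t}p_0>0$.

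It remains to choose the controls measurably in time. Consider the triples $(p^-,p^+,\Pi)$ in which $\Pi$ is a simple control with setpoint PDFs $p^\pm$ and
\begin{equation}
\sum_{x,y}\big(\Pi(x,y)-e^u\Pi(y,x)\big)_+=B(u)\qquad\text{for all }u\ge0 .
\end{equation}
They form a compact set, whose section over each $(p^-,p^+)$ is nonempty by Theorem~\ref{th:main}(ii). The lexicographically least element of the section is a Borel function of $(p^-,p^+)$. Let $\Pi_t$ be its value at $(p_t,p_t+\dot p_t)$. The rates $\Pi_t(x,y)/p_t(x)$ from $x$ to $y\ne x$ sum to at most one, generate the path $p_t$, and produce entropy at the rate $\cS(p_t,p_t+\dot p_t)$. This rate is finite at almost every time, and detailed balance follows from Theorem~\ref{th:main}(iii).

\subsection{Part (ii)}

Keeping only $B^-$ in Eq.~(\ref{eq:S}) and using (\ref{eq:identity}) gives
\begin{equation}
\cS(p_t,p_t+\dot p_t)\ \ge\ \sum_{\chi\in D}p_0(\chi)\,L(y_\chi,-\dot y_\chi),\qquad L(y,v)=v_+\ln\frac{y}{y-v},
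\label{eq:separate}
\end{equation}
where $y_\chi=p_t(\chi)/p_0(\chi)\ge e^{-T}$. The states in $D$ now decouple. Each poses an autonomous scalar problem, of the kind solved by a first integral for a two-level system in Ref.~\cite{EKLV}. We must minimize $\int_0^TL(y,v)\,dt$ with $v=-\dot y\le y$, $y(0)=1$ and $y(T)=r$.

For $K>0$, let
\begin{equation}
G_K(y)=\min_{0<v<y}\left[\ln\frac y{y-v}+\frac Kv\right].
\end{equation}
The bracket is strictly convex in $v$. Its minimizer $v_K(y)$ satisfies $v^2=K(y-v)$, that is,
\begin{equation}
v_K=Kz,\qquad y=Kz(1+z),\qquad z>0 .
\label{eq:param}
\end{equation}
The inequality $L(y,v)+K\ge v\,G_K(y)$ holds for $0<v\le y$ by definition, and for $v\le0$ because $G_K>0$. Integrating it along any path gives
\begin{equation}
\int_0^TL(y,v)\,dt\ \ge\ \int_r^1G_K(y)\,dy-KT ,
\end{equation}
with equality if $v=v_K(y)$ throughout.

As $K$ increases from $0$ to $\infty$, $v_K(y)$ increases strictly from $0$ to $y$. The travel time $\int_r^1dy/v_K(y)$ therefore decreases continuously from $\infty$ to $\ln(1/r)$, and it equals $T$ for exactly one $K$. The corresponding path is optimal. Let $z_0$ and $z_1$ be the values of $z$ at $y=1$ and $y=r$. By (\ref{eq:param}), its duration and its cost are
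\begin{equation}
T=\int_{z_1}^{z_0}\frac{1+2z}{z}\,dz,\qquad
\int_r^1\ln\left(1+\frac1z\right)dy=K\left[z(1+z)\ln\left(1+\frac1z\right)+z\right]_{z_1}^{z_0},
\end{equation}
with $K=1/[z_0(1+z_0)]$. These are Eqs.~(\ref{eq:z}) and (\ref{eq:A}), which proves (\ref{eq:drain}).

Now let $p_0(D)\le1/2$ and let $r$ be constant on the complement $D^c$. Let each state of $D$ follow its optimal path, and keep $p_t$ proportional to $p_0$ on $D^c$. This path ends at $p_T$. For $x\in D$ and $x'\in D^c$, use the rates
\begin{equation}
w_t(x\to x')=\frac{p_t(x')}{p_t(D^c)},\qquad w_t(x'\to x)=\frac{p_t(x)+\dot p_t(x)}{p_t(D^c)},
\end{equation}
and no other jumps. These rates generate the path. The total rate out of $x$ is one. Since $\dot p_t\le0$ on $D$, the total rate out of $x'$ is at most $p_t(D)/p_t(D^c)\le1$. The rate of entropy production is
\begin{equation}
\sum_{x\in D}\big(-\dot p_t(x)\big)\ln\frac{p_t(x)}{p_t(x)+\dot p_t(x)},
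\end{equation}
which is the right side of the inequality in (\ref{eq:separate}). Hence (\ref{eq:drain}) is an equality. \qed

\end{document}
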